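# A Short Correctness Proof for Local-to-Global Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that graph growing structure learning (GGSL), due to Gao, Fadnis and Campbell, recovers the Markov equivalence class of a faithful Bayesian network (BN) from infinite data. The proof rests on one fact: on any subset of the variables, an optimal DAG can be sorted into the true ancestral order without leaving its equivalence class. This replaces the original analysis of false positives, three lemmas of which we show to be false. We prove the theorem for the algorithm as its authors describe it in words. Their pseudocode contains an additional shortcut, and we show that the theorem fails if this shortcut is kept.

## 1. Introduction

Exact score-based learning of a BN searches the directed acyclic graphs (DAGs) on all variables at once, which is feasible only for small networks. Local-to-global methods run an exact learner on small subsets and assemble the answers. The difficulty in analyzing them is that the marginal distribution on a subset need not be faithful to any DAG.

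Niinimäki & Parviainen (2012) gave a score-based local learner and conjectured its correctness. Gao & Ji (2017) developed the two-pass learner called `LocalLearn` below. Gao et al. (2017) built GGSL on it, and stated that `LocalLearn` finds the Markov blanket (their Theorem 1) and that GGSL finds the true equivalence class (their main result, Theorem 2). Theirs is the only earlier proof we know of. It uses four lemmas to describe what survives the first pass, then argues separately that the second pass removes false neighbors and false spouses.

Our proof never examines the false positives. We sort an optimal DAG by swapping consecutive nodes, and read the local structure off the sorted DAG. This shows that true nodes are never discarded, and that a call containing the whole blanket is exact whatever else it contains. The argument applies directly to the reduced variable sets that GGSL uses in its later rounds.

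The tools have precedents. Lemma 1 combines the minimal independence map of an ordering (Pearl, 1988) with the use that Chickering & Meek (2002) make of local consistency under hidden variables. Reordering a network by swaps and edge reversals appears in Bouckaert (1992), Matzkevich & Abramson (1993) and Peña (2011), and covered reversals are central to Chickering (1995; 2002). Squires et al. (2020) study how marginalizing a node changes the moral graph. Among related conclusions, Ogarrio et al. (2016) use the adjacencies and V-structures found by score-based search under confounding, and Ng et al. (2021) put forward a locality principle for exact search on larger neighborhoods. We have not seen the sorting statement, Lemma 2, elsewhere.

**Notation:** Capital letters are variables and bold letters are sets of variables. We write $\mathbf{Pa}^G_X$, $\mathbf{PC}^G_X$ and $\mathbf{Sp}^G_X$ for the parents, neighbors and spouses of $X$ in $G$. The superscript $0$ and the word *true* refer to the generating DAG $G^0$.

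## 2. Technical Preliminaries

A *V-structure from $T$* is a pair of edges $T\to C\leftarrow S$ with $T$ and $S$ nonadjacent, and $S$ is then a *spouse* of $T$. The *Markov blanket* of $T$ is $\mathbf{MB}^0_T=\mathbf{PC}^0_T\cup\mathbf{Sp}^0_T$.

The assumptions are those of Gao et al. (2017). The distribution on $\mathbf V$ is Markov and *faithful* to $G^0$, so conditional independence coincides with d-separation in $G^0$. In particular, it has the *composition* property: if $X\perp\!\!\!\perp U\mid\mathbf S$ for each $U\in\mathbf U$, then $X\perp\!\!\!\perp\mathbf U\mid\mathbf S$.

The score is *score equivalent*: Markov equivalent DAGs tie. It is also *locally consistent*: in the large-sample limit, adding an edge $U\to X$ to a DAG $G$ without creating a cycle lowers the score if $X\perp\!\!\!\perp U\mid\mathbf{Pa}^G_X$, and raises it otherwise. *Infinite data* means that these finitely many inequalities hold for all DAGs on subsets of $\mathbf V$. A DAG is *optimal on* $\mathbf Z\subseteq\mathbf V$ if no DAG on $\mathbf Z$ scores higher.

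Let $\mathbf{An}(\mathbf S)$ consist of $\mathbf S$ and its true ancestors. The *family* of $C$ is $\{C\}\cup\mathbf{Pa}^0_C$. The *moral graph* $M(\mathbf S)$ is the undirected graph on $\mathbf{An}(\mathbf S)$ in which two nodes are adjacent when both lie in the family of some $C\in\mathbf{An}(\mathbf S)$. We use two textbook facts.

**Fact 1** (Lauritzen et al., 1990). For disjoint sets $\mathbf X,\mathbf Y,\mathbf S$, the set $\mathbf S$ d-separates $\mathbf X$ from $\mathbf Y$ in $G^0$ if and only if it meets every path between them in $M(\mathbf X\cup\mathbf Y\cup\mathbf S)$.

**Fact 2** (Verma & Pearl, 1990; Chickering, 1995). Two DAGs are Markov equivalent if and only if they have the same adjacencies and V-structures. In particular, reversing an edge $Y\to X$ that is *covered*, meaning $\mathbf{Pa}_X=\mathbf{Pa}_Y\cup\{Y\}$, gives an equivalent DAG.

## 3. Local-to-Global BN Structure Learning

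We treat the local learner first and then GGSL. The closing examples are not needed for either proof.

### 3.1. Local Structure Learning

Algorithm 1 restates the local learner. The query order and the choice among optimal DAGs are arbitrary.

> **Algorithm 1** `LocalLearn`$(\mathbf W,T)$, where $T\in\mathbf W\subseteq\mathbf V$
>
> Start with $\mathbf{PC}=\mathbf{Sp}=\emptyset$.
>
> 1. For each $X\in\mathbf W\setminus\{T\}$: find an optimal DAG $G$ on $\mathbf Z=\{T,X\}\cup\mathbf{PC}$, and set $\mathbf{PC}\leftarrow\mathbf{PC}^G_T$.
> 2. For each $X\in\mathbf W$ that is outside $\mathbf{PC}$ at the end of Step 1: find an optimal DAG $G$ on $\mathbf Z=\{T,X\}\cup\mathbf{PC}\cup\mathbf{Sp}$, and set $\mathbf{PC}\leftarrow\mathbf{PC}^G_T$ and $\mathbf{Sp}\leftarrow\mathbf{Sp}^G_T$.
>
> Return $\mathbf{PC}\cup\mathbf{Sp}$ and the last DAG $G$.

Given an ordering of $\mathbf Z$, let $\mathbf B_X$ be the set of nodes before $X$, and put $M_X=M(\mathbf B_X\cup\{X\})$.

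**Lemma 1.** ***Parents in an Optimal DAG.*** *Let $G$ be optimal on $\mathbf Z$, and fix a topological order of $G$. A node $U\in\mathbf B_X$ is a parent of $X$ in $G$ if and only if $M_X$ has a path from $X$ to $U$ that meets $\mathbf B_X$ only at $U$.*

*Proof.* Let $\mathbf N$ be the set of nodes $U\in\mathbf B_X$ with such a path. These are exactly the nodes at which a path from $X$ can first enter $\mathbf B_X$. So Fact 1 gives, for every $\mathbf S\subseteq\mathbf B_X$,
$$X\perp\!\!\!\perp\mathbf B_X\setminus\mathbf S\mid\mathbf S\quad\Longleftrightarrow\quad\mathbf N\subseteq\mathbf S.\tag{1}$$
Put $\mathbf P=\mathbf{Pa}^G_X$. For $U\in\mathbf B_X\setminus\mathbf P$, adding $U\to X$ creates no cycle and cannot raise the score, so $X\perp\!\!\!\perp U\mid\mathbf P$. Composition and (1) give $\mathbf N\subseteq\mathbf P$. If some $U\in\mathbf P$ were outside $\mathbf N$, then (1) would give $X\perp\!\!\!\perp U\mid\mathbf P\setminus\{U\}$, and deleting $U\to X$ would raise the score. □

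Call $X$ *misplaced* if $X\in\mathbf{An}(\mathbf B_X)$. Call an ordering *ancestral* if no node is misplaced, that is, if every node comes after its true ancestors in $\mathbf Z$. A true child of $X$ in $M_X$ would lie in $\mathbf{An}(\mathbf B_X)$, because $G^0$ is acyclic. Hence:

> (∗) If $X$ is not misplaced, it has no true child in $M_X$. Its neighbors in $M_X$ are then exactly its true parents, and these are pairwise adjacent.

**Lemma 2.** ***Sorting.*** *Every optimal DAG on $\mathbf Z$ is Markov equivalent to an optimal DAG that has an ancestral topological order.*

*Proof.* All DAGs equivalent to the given one are optimal. Choose such a DAG $H$, and a topological order of it, to minimize the sum of the positions (numbered from 1) of the misplaced nodes.

Suppose some node is misplaced. Let $X$ be the first one, let $Y$ be the node just before it, and put $\mathbf B=\mathbf B_Y$. Since $X\in\mathbf{An}(\mathbf B\cup\{Y\})$, the graphs $M_X$ and $M_Y$ are the same graph $M$. Since $Y$ is not misplaced, (∗) applies to $Y$ in $M$.

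We claim that if $H$ has the edge $Y\to X$, then this edge is covered. By Lemma 1, some path in $M$ joins $X$ to $Y$ and avoids $\mathbf B$. So for $U\in\mathbf B$ the following are equivalent:

- $M$ has a path from $Y$ to $U$ meeting $\mathbf B$ only at $U$;
- $M$ has a path from $X$ to $U$ meeting $\mathbf B$ only at $U$.

By Lemma 1, the first statement says that $U\in\mathbf{Pa}^H_Y$. In the second, the path can be made to skip $Y$, because the neighbors of $Y$ are pairwise adjacent. So the second says that $U\in\mathbf{Pa}^H_X$. This proves the claim.

Now swap $X$ and $Y$, reversing the edge between them if there is one. By Fact 2, we obtain an equivalent DAG with a topological order. The node $Y$ is still not misplaced, since it has no true child in $M$. The node $X$ has moved earlier, and all other nodes keep their positions and their sets of predecessors. So the sum has decreased, a contradiction. □

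**Lemma 3.** ***Local Structure of a Sorted DAG.*** *Let $H$ be optimal on $\mathbf Z$ with an ancestral topological order, and let $T\in\mathbf Z$.*

*(a) $H$ contains every true edge $U\to X$ with $U,X\in\mathbf Z$.*

*(b) If $\mathbf{MB}^0_T\subseteq\mathbf Z$, then $T$ and its true children have the same parents in $H$ as in $G^0$, and $T$ has no other child in $H$.*

*Proof.* By (∗), the neighbors of any node $X$ in $M_X$ are its true parents, and those in $\mathbf Z$ lie in $\mathbf B_X$. Lemma 1 therefore gives (a). It also gives $\mathbf{Pa}^H_X=\mathbf{Pa}^0_X$ whenever $\mathbf{Pa}^0_X\subseteq\mathbf Z$, which proves the first half of (b).

Now let $X$ come after $T$ and not be a true child of $T$. Every edge of $M_X$ at $T$ comes from the family of some $C\in\mathbf{An}(\mathbf B_X\cup\{X\})$, where $C$ is $T$ or a true child of $T$. This family lies in $\mathbf Z$. Since $C\ne X$ and the order is ancestral, it lies in $\mathbf B_X$. So all neighbors of $T$ in $M_X$ belong to $\mathbf B_X$, and $T\notin\mathbf{Pa}^H_X$ by Lemma 1. □

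The case $\mathbf W=\mathbf V$ of the next result gives Theorem 1 of Gao et al. (2017).

**Theorem 1.** *Suppose $\{T\}\cup\mathbf{MB}^0_T\subseteq\mathbf W$. Then the last DAG $G$ of `LocalLearn`$(\mathbf W,T)$ is optimal on a set $\mathbf Z\supseteq\mathbf{MB}^0_T$, and it has the same neighbors of $T$ and the same V-structures from $T$ as $G^0$. In particular, the returned set is $\mathbf{MB}^0_T$.*

*Proof.* Neighbors, spouses and V-structures depend only on the equivalence class. By Lemma 2, we may therefore compute them at each call in a DAG to which Lemma 3 applies.

By Lemma 3(a), a true neighbor of $T$ is kept from the moment it enters $\mathbf Z$. So all true neighbors are present throughout Step 2. If $T\to C\leftarrow S$ is a true V-structure and $S\in\mathbf Z$ during Step 2, then Lemma 3(a) supplies both edges, and $S$ is kept as a neighbor or a spouse. Every node of $\mathbf W$ lies in $\mathbf Z$ at some call of Step 2. Hence the last $\mathbf Z$ contains $\mathbf{MB}^0_T$, and Lemma 3(b) gives the remaining assertions. □

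### 3.2. Local-to-Global Learning

GGSL maintains a partially directed graph $\Gamma$, whose directed edges we call *arrows*, and a set $\mathbf A$ of processed targets. Gao et al. draw targets from a queue. We allow any order.

> **Algorithm 2** GGSL
>
> Start with $\Gamma$ edgeless and $\mathbf A=\emptyset$. Until $|\mathbf A|=|\mathbf V|-1$:
>
> 1. Choose $T\notin\mathbf A$, and put $\mathbf W=(\mathbf V\setminus\mathbf A)\cup\mathbf{PC}^\Gamma_T\cup\mathbf{Sp}^\Gamma_T$.
> 2. Run `LocalLearn`$(\mathbf W,T)$, obtaining a last DAG $G$ on a set $\mathbf Z$.
> 3. Apply `updateGraph`, and add $T$ to $\mathbf A$.
>
> Return `PDAG-to-DAG`$(\Gamma)$.

As described in Step 3 of their Section 3.2, `updateGraph` preserves existing arrows, and directs a new edge only when the opposite direction would require changing the V-structures. To make this precise, call a DAG on $\mathbf Z$ *admissible* if it is equivalent to $G$ and contains every arrow that $\Gamma$ already has within $\mathbf Z$. The update keeps all existing arrows and does the following.

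- **(U1)** It makes $T$ adjacent to each node of $\mathbf{PC}^G_T$.
- **(U2)** It inserts both arrows of each V-structure from $T$ in $G$.
- **(U3)** It gives any other edge at $T$ a direction only if every admissible DAG gives it that direction.

The proof does not depend on how many of the edges eligible under (U3) are actually directed.

An *extension* of $\Gamma$ is a DAG obtained by directing its undirected edges without creating a V-structure. The standard routine `PDAG-to-DAG` returns an extension whenever one exists (Dor & Tarsi, 1992; Meek, 1995a).

**Theorem 2.** ***Soundness and Completeness.*** *With faithfulness and infinite data, the extensions of the final graph $\Gamma$ are exactly the DAGs Markov equivalent to $G^0$. In particular, GGSL returns such a DAG.*

*Proof.* We show that two statements hold after every round. Both hold at the start.

1. Every adjacency of $\Gamma$ is true, and every arrow of $\Gamma$ is a true edge.
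2. For each $U\in\mathbf A$, the graph $\Gamma$ contains all true adjacencies at $U$ and all true V-structures from $U$.

Let $T$ be the next target, and let $U\in\mathbf{MB}^0_T$. Either $U\notin\mathbf A$, or the two statements make $U$ a neighbor or spouse of $T$ in $\Gamma$. So $\mathbf{MB}^0_T\subseteq\mathbf W$. By Theorem 1, (U1) and (U2) insert exactly the true adjacencies at $T$ and the true V-structures from $T$.

Let $H$ be the DAG that Lemma 2 gives for $G$. It is admissible by statement 1 and Lemma 3(a), and its edges at $T$ are true edges by Lemma 3(b). So every arrow inserted by (U3) is true. Both statements are preserved.

At the end, only one node is unprocessed. Every true edge and every true V-structure therefore has a processed endpoint. So $\Gamma$ has exactly the adjacencies and V-structures of $G^0$, and by Fact 2 every extension is equivalent to $G^0$. Conversely, $G^0$ is an extension by statement 1. So is every equivalent DAG, since it satisfies the same assumptions and could have served as $G^0$. □

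### 3.3. Case Studies

**The original lemmas fail.** Lemma 3 of Gao et al. (2017), like Conjecture 5 of Niinimäki & Parviainen (2012), asserts that a node surviving Step 1 cannot be separated from $T$ by a set of true neighbors of $T$. Lemmas 4 and 5 of Gao et al. assert that false survivors are descendants of $T$. We refute these statements by adding one edge to the "w-structure" of Chickering & Meek (2002). Let $G^0$ have the edges
$$E\to T,\quad T\to C,\quad L\to C,\quad L\to X,\quad E\to X.$$
Let $C$ take three values and the other variables two. Take a positive faithful distribution, which exists by Meek (1995b). Use the BDeu score: of two DAGs that represent the distribution, it prefers in the limit the one with fewer parameters (Chickering, 2002).

Run Step 1 for $T$ in the order $L,E,C,X$. The node $L$ is independent of $T$ and is dropped, so the last call is on $\{E,T,C,X\}$. By Lemmas 1 and 2, the optimum is equivalent to one of two DAGs. In both, $E$ has no parent and $T$ has the single parent $E$.

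| Ancestral order | Parents of $C$ | Parents of $X$ | Parameters |
|---|---|---|---|
| $X$ before $C$ | $E,T,X$ | $E$ | $1+2+16+2=21$ |
| $C$ before $X$ | $T$ | $E,T,C$ | $1+2+4+12=19$ |

Both represent the marginal, since (1) holds for any ordering. So the second wins, and $X$ survives Step 1. Yet $X\perp\!\!\!\perp T\mid E$, and $X$ is not a descendant of $T$.

**The pseudocode shortcut fails.** Algorithm 4 of Gao et al. has a branch that is absent from their verbal description. When $T$ has at least two learned parents, it copies all learned directions at $T$ into $\Gamma$ without testing whether they are forced. Let $G^0$ have the edges
$$X_1\to Y\leftarrow X_2,\quad Y\to T,\quad T\to C_1,\quad T\to C_2,\quad C_1\to C_2,$$
and take $T$ as the first target. Here $\mathbf{MB}^0_T=\mathbf{PC}^0_T$, so by Lemma 3 the last call is on $\{Y,T,C_1,C_2\}$ and at most one $X_i$. By Lemmas 1 and 2, the optimal DAGs on this set are those equivalent to the induced subgraph of $G^0$, which has no V-structure. The exact learner may therefore return
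$$C_1\to C_2,\quad C_1\to T\leftarrow C_2,\quad T\to Y,$$
together with $Y\to X_i$ if $X_i$ is present.

The shortcut now writes $T\to Y$ into $\Gamma$. This edge is revisited only if $Y$ becomes a target, and then the existing arrow takes precedence. The output contains the false V-structure $X_1\to Y\leftarrow T$. So Theorem 2 cannot hold for an arbitrary exact learner unless this branch is removed.

## 4. Discussion and Conclusion

We have derived both correctness theorems of Gao et al. (2017) from a single sorting argument, using only Facts 1 and 2 and the assumed properties of the score. The theorems hold for every target order, every query order and every way of breaking ties, and no marginal is assumed to be faithful to a DAG. The one qualification is that `updateGraph` must follow its verbal description, which the second case study shows to be a real restriction. As in the original paper, the guarantees concern infinite data.
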